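\documentclass[fontsize=12pt,paper=letter]{scrartcl}
\usepackage[hmargin=1in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}^2}
\newcommand{\HE}{H_{\mathrm{ES}}}
\newcommand{\Qbar}{\bar{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumptions}{Assumptions}[section]

\begin{document}
\title{Correlation Sensitivity of Fair Ensemble Scores}
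\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In dimension $d$, the energy score charges about $1/d$ as much for an error in a correlation as for an error in a mean. We determine how much of this imbalance any other loss can remove. Consider all fair scores that use $m$ ensemble members and one observation, and have no preferred origin or unit. The best possible ratio, averaged over correlations, is of order $m^2/d$ until it reaches one. If the loss may exceed the average member error by at most a factor $K$, then $m^2$ is replaced by $m\min\{m,1+\log K\}$. Putting correlations on the same footing as means therefore takes on the order of $\sqrt d$ members, and on the order of $d$ members when $K$ is bounded. An explicit extension of the energy score attains these bounds. Both the obstruction and the improvement persist for large, non-Gaussian errors.
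\end{abstract}

\section{Introduction}

Suppose a forecaster can afford $m$ runs of a stochastic model. The runs $X_1,\ldots,X_m\in\Rd$ are independent draws from a law $P$, and nature supplies a single draw $Y$ from a law $Q$. The model is trained with a loss $s(X_1,\ldots,X_m;Y)$. Write
\begin{align*}
  S(P,y)&:=\E\, s(X_1,\ldots,X_m;y), & S(P,Q)&:=\E\, S(P,Y),\\
  H(Q)&:=S(Q,Q), & D(P,Q)&:=S(P,Q)-H(Q).
\end{align*}
We call $H$ the entropy and $D$ the divergence. The score $s$ is \emph{fair}~\cite{Ferro} if $D\geq0$, that is, if $S$ is a proper scoring rule~\cite{GR}. The standard example is the energy score $\|x_1-y\|-\frac12\|x_1-x_2\|$, averaged over pairs of members. With primes denoting independent copies, its entropy and divergence are
\begin{align*}
  \HE(P)=\tfrac12\E\|X-X'\|,\qquad
  \D(P,Q)=\E\|X-Y\|-\HE(P)-\HE(Q).
\end{align*}

A model that cannot reach $P=Q$ must trade one kind of error for another, and $D$ sets the exchange rate. Langmore~\cite{Langmore} computed this rate for the energy score. Let $\mu:=\E X-\E Y$ and $\Delta:=\Cov(X)-\Cov(Y)$. For nearby, nearly isotropic Gaussians of scale $\lambda$, his expansion has the form
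\begin{align}
  \label{eq:langmore}
  \D\approx C_1\frac{\|\mu\|^2}{\lambda d^{1/2}}+C_2\frac{2\|\Delta\|_F^2+\trace(\Delta)^2}{\lambda^3d^{3/2}}.
\end{align}
An off-diagonal covariance thus costs a factor of order $d$ less than a mean.

We ask whether a better score would avoid this. The answer depends on the ensemble size. Theorems~\ref{thm:weights} and~\ref{thm:expansion} give, for $m\leq\sqrt d$, a fair score whose divergence is, up to constant factors,
\begin{align}
  \label{eq:intro}
  \frac{\|\mu\|^2}{\lambda d^{1/2}}+\frac{m^2\|\Delta\|_F^2+\trace(\Delta)^2}{\lambda^3d^{3/2}}.
\end{align}
They also show that no fair score with the same behavior under shifts and rescaling can improve on $m^2$. The obstruction is not confined to small errors. Theorem~\ref{thm:blind} shows that, for smooth and well spread $Q$, a forecast with no correlations at all is within a factor $1+O(m^2/d)$ of optimal under every rotation invariant fair score.

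The weak response of the energy score to dependence was reported in~\cite{PT}. It motivated the variogram score~\cite{SH}, and localized and multiscale losses are compared in~\cite{LLH}. High dimensional expansions of isotropic kernel distances, which correspond to $m=2$, appear in~\cite{CZ,YZ}. For larger $m$, \cite{FKW} shows that on a finite set the divergences with unbiased estimators are the polynomial ones. The score of~\cite{LB} treats means and covariances evenly, but needs $m>d+2$ and is derived for Gaussian ensembles. We know of no earlier bound on correlation sensitivity that covers all fair scores, and of no earlier fair score satisfying~\eqref{eq:intro}.

Several tools are borrowed. For kernels, it is standard that a bounded trace forces the eigenvalues of degree $k$ to be $O(d^{-k})$~\cite{GMMM}. Markov's polynomial inequality is used to bound sensitivity in~\cite{NS}, and Chebyshev polynomials are used to enlarge an effective sample size in~\cite{WY}. Entropies of kernel covariance operators are studied in~\cite{Bach}, and the resulting kernel log score appears in~\cite{Gruber}. Our score is a polynomial substitute for a kernelized Dawid--Sebastiani score~\cite{DS}.

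Section~\ref{sec:intuition} explains the factor $m^2$ in a toy setting. Section~\ref{sec:main} contains the theorems, their interpretation, and their proofs. Section~\ref{sec:check} checks the formulas against the energy score.

\section{Intuition from unit vectors}
\label{sec:intuition}

This section is heuristic and is not used later. Suppose $X$ is a unit vector, so that $C=\E XX^T$ has trace one. Let $F$ be a concave polynomial of degree $m$ with $F(0)=0$, and put $r=-F''$. Then $\trace F(C)-F(1)$ is a concave function of $P$. It is the entropy of a fair $m$ member score, since a power $C^k$ can be estimated without bias from $k$ members.

Near the isotropic state $C=I/d$, every eigenvalue is close to zero. The entropy, and the cost of a traceless error $\Delta/d$ in $C$, are then
\begin{align*}
  H\approx\int_0^1(1-c)\,r(c)\diff c,\qquad D\approx r(1/d)\,\frac{\|\Delta\|_F^2}{2d^2}.
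\end{align*}
To make $D/H$ large, $r$ should concentrate near zero. A polynomial of degree $m$ can concentrate within $1/m^2$ of an endpoint, and no closer. The available gain is thus $m^2$, until $1/m^2$ reaches $1/d$.

Such a polynomial has large coefficients of alternating sign. The milder choice $r(c)=m(1-c)^{m-2}$ gains only $m$. In return it has a bounded estimator, because $(I-C)^k$ is the expectation of a product of $k$ projections $I-X_iX_i^T$. We will see that the same two rates govern all fair scores.

\section{Leading moments of fair scores}
\label{sec:main}

\subsection{Statement of results}

Throughout, $d\geq4$ and $m\geq2$. We write $\calP$ for the laws on $\Rd$ with all moments finite, and $\gamma:=\calN(0,I)$. A score is a Borel function of polynomial growth, symmetric in the members. The notation $A\lesssim B$ means $A\leq CB$ for a universal constant $C$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

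\begin{assumptions}[Assumptions on the score]\label{ass}\mbox{}
\begin{enumerate}[label=(\roman*)]
  \item Fairness: $D(P,Q)\geq0$ for all $P,Q\in\calP$, and $s(y,\ldots,y;y)=0$.
  \item Amplification at most $K\in[1,\infty]$: $H\geq\HE$ on $\calP$, and
  \begin{align*}
    |s(x_1,\ldots,x_m;y)|\leq\frac Km\sum_{i=1}^m\|x_i-y\|.
  \end{align*}
  When $K=\infty$, neither inequality is assumed.
  \item No preferred origin or unit: $H(\gamma)>0$, and for all $\lambda>0$ and $b\in\Rd$,
  \begin{align*}
    s(\lambda x_1+b,\ldots,\lambda x_m+b;\lambda y+b)=\lambda\, s(x_1,\ldots,x_m;y).
  \end{align*}
  \item (Optional) Rotation invariance: $s$ is unchanged when one orthogonal matrix is applied to all its arguments.
\end{enumerate}
\end{assumptions}

All of our results are expressed through the \emph{gain}
\begin{align*}
  \Lambda:=m\min\{m,\,1+\log K\}.
\end{align*}
Note that $\Lambda=m^2$ when $K=\infty$.

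Call a signed measure a \emph{perturbation} if it has mass zero and finite absolute moments. The integral defining $H$ makes sense for signed measures, so for a perturbation $\nu$ we may set
\begin{align*}
  B_P(\nu):=-\frac{\mathrm{d}^2}{\mathrm{d}\theta^2}H(P+\theta\nu)\Big|_{\theta=0}.
\end{align*}
For mean zero $f\in L^2(P)$ we write $B_P(f):=B_P(fP)$. By lemma~\ref{lem:variation}, $\frac12B_P(f)$ is the leading term of the divergence between $P$ and $(1+f)P$.

The \emph{weight of the $k^{th}$ moments} is the average
\begin{align*}
  w_k:=\binom dk^{-1}\sum_{i_1<\cdots<i_k}B_\gamma(x_{i_1}\cdots x_{i_k}).
\end{align*}
On average, a small error $\theta$ in one mean costs $w_1\theta^2/2$. The same error in one correlation costs $w_2\theta^2/2$.

\begin{theorem}[Optimal weights]\label{thm:weights}\mbox{}
\begin{enumerate}[label=(\alph*)]
  \item Every score satisfying (i) and (ii) has
  \begin{align}
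    \label{eq:budget}
    \sum_{k=1}^d\binom dk w_k\leq 67\,\Lambda\,H(\gamma).
  \end{align}
  If (iii) also holds, then $H(\gamma)=d\,w_1$, and so $w_k/w_1\leq67k^k\Lambda/d^{k-1}$.
  \item For $K\in[100,\infty]$, the score $s^*$ defined in~\eqref{eq:sstar} satisfies (i)--(iv). Its entropy satisfies $H^*\leq5\HE$. Its divergence satisfies $D^*\geq\D$, and so vanishes only when $P=Q$. Its weights satisfy
  \begin{align*}
    \frac{w_k}{w_1}\gtrsim\frac{\Lambda}{k\,d^{k-1}}
    \qquad\text{whenever } 2\leq k\leq d \text{ and } \Lambda\leq d^{\lfloor k/2\rfloor}.
  \end{align*}
\end{enumerate}
\end{theorem}

When $\Lambda\leq d$, a single score is therefore optimal for all moments at once, up to constants depending on $k$. The case $k=2$ answers our question.

\begin{corollary}\label{cor:size}
For $K\in[100,\infty]$, with the supremum taken over scores satisfying (i)--(iii),
\begin{align*}
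  \sup_s\,\min\Big\{1,\frac{w_2}{w_1}\Big\}\asymp\min\Big\{1,\ \frac{m^2}{d},\ \frac{m(1+\log K)}{d}\Big\}.
\end{align*}
\end{corollary}

Next comes the precise form of~\eqref{eq:intro}, along with a lower bound that needs neither Gaussian laws nor small errors.

\begin{theorem}[Expansion of the optimal score]\label{thm:expansion}
Let $K\geq100$ and $\Lambda\leq d$.
\begin{enumerate}[label=(\alph*)]
  \item Let $P=\calN(\mu,\lambda^2I+\Delta)$ and $Q=\calN(0,\lambda^2I)$. As $(\mu,\Delta)\to0$ with all else fixed, $D^*(P,Q)=\calQ(\mu,\Delta)+o(\|\mu\|^2+\|\Delta\|_F^2)$, for a quadratic form
  \begin{align*}
    \calQ(\mu,\Delta)\asymp\frac{\|\mu\|^2}{\lambda d^{1/2}}+\frac{\Lambda\|\Delta\|_F^2+\trace(\Delta)^2}{\lambda^3d^{3/2}}.
  \end{align*}
  \item Let $P,Q\in\calP$ have $\|\mu\|\leq\lambda\sqrt d$. Suppose that both $Z=X-\E X$ and $Z=Y-\E Y$ satisfy
  \begin{align}
    \label{eq:concentration}
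    \Cov(Z)\preceq\lambda^2I,\qquad \Var(Z\cdot AZ)\leq4\lambda^4\|A\|_F^2\quad\text{for all symmetric }A.
  \end{align}
  Then
  \begin{align*}
    \frac{\|\mu\|^2}{\lambda d^{1/2}}+\frac{\Lambda\|\Delta\|_F^2}{\lambda^3d^{3/2}}\lesssim D^*(P,Q)+\frac{\lambda}{d^{3/2}}.
  \end{align*}
\end{enumerate}
\end{theorem}

Finally, we extend the obstruction to large errors. Let $U$ be a uniformly random orthogonal matrix, independent of $Y$, and let $\Qbar$ be the law of $UY$. The forecast $\Qbar$ gets the law of $\|Y\|$ right and retains nothing else. In particular its coordinates are uncorrelated. When $Q$ has a positive $C^1$ density $q$, put
\begin{align*}
  \sigma:=\Big\|\E\frac{YY^T}{\|Y\|^2}\Big\|_\op,\qquad
  J:=\sup_{A^T=-A,\ \|A\|_F=1}\E\big(AY\cdot\nabla\log q(Y)\big)^2.
\end{align*}
Here $1/\sigma\leq d$ is an effective dimension, and $J$ is the largest Fisher information for a rotation of $Q$.

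\begin{theorem}[Discarding all correlations]\label{thm:blind}
Given (i), (ii) and (iv), every such $Q\in\calP$ with $J<\infty$ satisfies
\begin{align*}
  S(\Qbar,Q)\leq\exp\big\{67\,\Lambda\,\sigma\,[1+\log(1+2J)]\big\}\;S(Q,Q).
\end{align*}
Without (iv), the same holds once both expected scores are averaged over all rotations of $Q$.
\end{theorem}

\subsection{On satisfying assumptions~\ref{ass}}

The energy score satisfies (i)--(iv) with $K=1$. A positive combination of energy scores of nonzero linear images of the data satisfies (i) and (iii). This covers the componentwise continuous ranked probability score, along with patched and linearly filtered energy scores. The fair variogram and Gaussian kernel scores violate (iii), but \eqref{eq:budget} and theorem~\ref{thm:blind} still apply to them.

The condition $s(y,\ldots,y;y)=0$ costs nothing, since subtracting a function of $y$ leaves $D$ unchanged. The condition $H\geq\HE$ in (ii) prevents one from lowering $K$ by shrinking the score. Theorem~\ref{thm:weights}(a) uses it only at $P=\gamma$.

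Condition~\eqref{eq:concentration} holds for any law satisfying the Poincar\'e inequality $\Var g\leq\lambda^2\E\|\nabla g\|^2$. As for theorem~\ref{thm:blind}, take a centered Gaussian whose covariance has eigenvalues $v_i$ and condition number $\kappa$. In the eigenbasis, the expectation defining $J$ is $\sum_{i<j}A_{ij}^2(v_i-v_j)^2/(v_iv_j)$, so $J\leq\kappa/2$. Comparison with a standard Gaussian gives $\sigma\leq\kappa/d$.

\subsection{Interpretation and applications}

Inequality~\eqref{eq:budget} is a budget shared by all moments. Under (iii), it allows at most $67\Lambda d$ correlations to receive weight $w_1$ or more. A two member score can thus give full weight to a bounded number of neighbors per coordinate, as a localized score does, but not to every pair. Table~\ref{tab:sizes} lists the ensemble size needed to reach every pair.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|c}
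\toprule
\textbf{Amplification} & \textbf{Best $w_2/w_1$, capped at one} & \textbf{Members for $w_2\asymp w_1$}\\
\midrule
$K=\infty$ & $m^2/d$ & $\sqrt d$\\
$K=d$ & $m\min\{m,\log d\}/d$ & $d/\log d$\\
$K=100$ & $m/d$ & $d$\\
\bottomrule
\end{tabular}
\caption{\textbf{Ensemble sizes} implied by corollary~\ref{cor:size}, up to constant factors.}
\label{tab:sizes}
\end{table}

These statements concern the expected loss. We do not study the power of tests, or sampling noise beyond the bound in (ii). For $k\geq3$, we leave the best weight open when $\Lambda>d^{\lfloor k/2\rfloor}$.

\subsubsection{Gaussians with paired coordinates}

Let $d$ be large and even, and let $\Lambda\leq d$. Let $Q$ consist of $d/2$ independent pairs of unit Gaussians, each pair having correlation $1/2$. Then $\kappa=3$, so every score satisfying (i), (ii) and (iv) has
\begin{align*}
  D(\Qbar,Q)\lesssim\frac{\Lambda}{d}\,H(Q).
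\end{align*}

This is sharp. The forecast $\Qbar$ has identity covariance, so $\mu=0$ and $\|\Delta\|_F^2=d/4$. Splitting $A$ into a multiple of $I$ and a traceless part gives $\Var(X\cdot AX)\leq\frac52\|A\|_F^2$ under $\Qbar$. Hence both laws satisfy~\eqref{eq:concentration} with $\lambda=2$. Theorem~\ref{thm:expansion}(b) and $H^*(Q)\lesssim\sqrt d$ now give $D^*(\Qbar,Q)\gtrsim(\Lambda/d)H^*(Q)$.

\subsubsection{Cosine similarity of gradients revisited}

Langmore compares the gradient of the covariance term in~\eqref{eq:langmore} with that of the ideal loss $\|\Delta\|_F^2$. He finds regimes where their cosine similarity is of order $d^{-1/2}$. By theorem~\ref{thm:expansion}(a), the form $\calQ(0,\cdot)$ has condition number $\asymp d/\Lambda$. The Kantorovich inequality then bounds the similarity for $s^*$ below by a constant times $\sqrt{\Lambda/d}$, for every $\Delta\neq0$. At the ensemble sizes in table~\ref{tab:sizes}, this bound does not depend on dimension.

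\subsection{Proof of theorem~\ref{thm:weights}(a)}

We bound the trace of $B_P$. Its diagonal entry at $y$ is the initial rate at which the loss falls as forecast mass moves onto the observation $y$. Along that path the loss is a bounded polynomial of degree $m$, so it cannot fall quickly. We begin with standard facts about proper scores~\cite{GR,WZ}, in the form we need.

\begin{lemma}[Second variation]\label{lem:variation}
Given (i), $B_P$ is a positive semidefinite quadratic form on perturbations, and
\begin{align}
  \label{eq:envelope}
  \frac{\mathrm{d}}{\mathrm{d}\theta}H(P+\theta\nu)\Big|_{\theta=0}=\int S(P,y)\diff\nu(y).
\end{align}
The map $f\mapsto B_P(f)$ is continuous on the mean zero functions in $L^2(P)$. As $f\to0$ there,
\begin{align}
  \label{eq:taylor}
  H((1+f)P)=H(P)+\int S(P,y)f(y)\diff P(y)-\tfrac12B_P(f)+O(\|f\|^3).
\end{align}
If $f\geq-1$, then $D(P,(1+f)P)$ and $D((1+f)P,P)$ both equal $\frac12B_P(f)+O(\|f\|^3)$.
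\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:variation}]
Every perturbation is a multiple of some $\nu=Q-Q'$ with $Q,Q'\in\calP$. The entropy is the minimum of the linear maps $S(R,\cdot)$ over $R\in\calP$, so it is concave. This gives $B_{(1-\eta)P+\eta Q'}(\nu)\geq0$ for $\eta\in(0,1)$. Letting $\eta\to0$ gives $B_P(\nu)\geq0$.

By linearity it suffices to prove~\eqref{eq:envelope} for $\nu=Q-P$. Put $P_\theta=P+\theta\nu$ and $h(\theta)=H(P_\theta)$. The affine function $\theta'\mapsto S(P_\theta,P_{\theta'})$ lies above $h$ on $[0,1]$ and touches it at $\theta$. So $h'(\theta)=\int S(P_\theta,y)\diff\nu$ on $(0,1)$. Both sides are polynomials, so this also holds at $0$.

Since $s\in L^2(P^{\otimes(m+1)})$, the terms of degree $j$ in $f$ in $H((1+f)P)$ are bounded $j$-linear forms on $L^2(P)$. This gives the continuity, \eqref{eq:taylor}, and the expansion of $D(P,(1+f)P)$. For the other order, take $\nu=fP$ and note that $D(P_1,P)=h(1)-h'(1)-h(0)$.
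\end{proof}

\begin{lemma}[Trace bound]\label{lem:trace}
Assume (i) and (ii), and let $P\in\calP$. Let $f_1,\ldots,f_n\in L^2(P)$ have mean zero and Gram matrix at most $\Gamma I$. Then
\begin{align*}
  \sum_iB_P(f_i)\leq\Gamma\int B_P(\delta_y-P)\diff P(y)\leq67\,\Gamma\Lambda\,H(P).
\end{align*}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:trace}]
Write $B_P(\cdot,\cdot)$ for the associated bilinear form. It is integration against a kernel of polynomial growth. Choose $B_P$-orthonormal perturbations $e_j$ that span the measures $f_iP$ modulo null vectors, and put $g_j(y)=B_P(\delta_y-P,e_j)$. By Fubini's theorem, $B_P(f_iP,e_j)=\int f_ig_j\diff P$. Hence
\begin{align*}
  \sum_iB_P(f_i)=\sum_{i,j}\Big(\int f_ig_j\diff P\Big)^2\leq\Gamma\int\sum_jg_j^2\diff P.
\end{align*}
Bessel's inequality gives $\sum_jg_j(y)^2\leq B_P(\delta_y-P)$. This proves the first inequality.

For the second, fix $y$ and let $P_\theta=(1-\theta)P+\theta\delta_y$ and $h(\theta)=H(P_\theta)$. Since $\delta_y=P_\theta+(1-\theta)(\delta_y-P)$, equation~\eqref{eq:envelope} gives
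\begin{align*}
  S(P_\theta,y)=h(\theta)+(1-\theta)h'(\theta),\qquad
  \p_\theta S(P_\theta,y)=(1-\theta)h''(\theta)\leq0.
\end{align*}
Let $\varphi(\theta)$ be the average of $S(P_\theta,y)$ over $y\sim P$. It decreases on $[0,1]$ from $H(P)$ to $0$, and $-\varphi'(0)=\int B_P(\delta_y-P)\diff P$. With $X_0,\ldots,X_m$ independent draws from $P$,
\begin{align}
  \label{eq:bernstein}
  \varphi(\theta)=\sum_{j=0}^m\binom mj\theta^j(1-\theta)^{m-j}\,\E\,s(X_0,\ldots,X_0,X_{j+1},\ldots,X_m;X_0).
\end{align}
Markov's inequality~\cite{BE} states that $\max_{[0,1]}|g'|\leq2m^2\max_{[0,1]}|g|$ for polynomials $g$ of degree at most $m$. Applied to $\varphi-H(P)/2$, it gives $|\varphi'(0)|\leq m^2H(P)$.

It remains to treat the case $\ell:=1+\log K<m$. By (ii), the expectations in~\eqref{eq:bernstein} are at most $2KH(P)$ in absolute value. So $|\varphi(\theta)|\leq H(P)e^{\ell+2m|\theta|}$ for complex $\theta$. Consider the entire function
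\begin{align*}
  g(z)=\varphi\Big(\frac\ell m\sin^2z\Big).
\end{align*}
It is bounded by $H(P)$ on the real axis. It is bounded by $e^{6\ell}H(P)$ on the strip $|\operatorname{Im}z|\leq1$, where $|\sin z|^2\leq5/2$. The three lines theorem gives $|g(z)|\leq H(P)e^{6\ell|\operatorname{Im}z|}$ on this strip. The coefficient of $z^2$ in $g$ is $(\ell/m)\varphi'(0)$. Cauchy's estimate on the circle $|z|=1/(3\ell)$ therefore gives
\begin{align*}
  |\varphi'(0)|\leq9e^2m\ell\,H(P)\leq67\Lambda H(P).\qquad\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:weights}(a)]
The monomials $x_{i_1}\cdots x_{i_k}$ are orthonormal in $L^2(\gamma)$, so lemma~\ref{lem:trace} gives~\eqref{eq:budget}.

Now assume (iii). Shifting $\gamma$ by $\theta$ in coordinate $i$ multiplies its density by $1+\theta y_i+\frac12\theta^2(y_i^2-1)+O(\theta^3)$, with the error measured in $L^2(\gamma)$. The entropy does not change, so~\eqref{eq:taylor} gives
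\begin{align*}
  B_\gamma(x_i)=\int S(\gamma,y)(y_i^2-1)\diff\gamma.
\end{align*}
Changing the covariance to $(1+\theta)I$ multiplies the density by $1+\frac12\theta(\|y\|^2-d)+O(\theta^2)$ and the entropy by $\sqrt{1+\theta}$. Hence
\begin{align*}
  H(\gamma)=\int S(\gamma,y)(\|y\|^2-d)\diff\gamma=d\,w_1.
\end{align*}
The last claim follows from $\binom dk\geq(d/k)^k$.
\end{proof}

\subsection{Proof of theorem~\ref{thm:weights}(b) and corollary~\ref{cor:size}}

We map $\Rd$ to unit vectors using Gaussian features, carry out the plan of section~\ref{sec:intuition}, and integrate over the bandwidth. For $t>0$ and multi-indices $\alpha$, put
\begin{align*}
  u_\alpha(x)=\sqrt{t^{|\alpha|}/\alpha!}\;x^\alpha e^{-t\|x\|^2/2},\qquad
  \phi_x=(u_\alpha(x))_\alpha\in\ell^2.
\end{align*}
Then $\langle\phi_x,\phi_y\rangle=e^{-t\|x-y\|^2/2}$. So $\Pi_x:=I-\phi_x\phi_x^T$ is an orthogonal projection, and $C_P:=\E\,\phi_X\phi_X^T$ is positive semidefinite with trace one. The measure $\mathrm{d}\varpi=t^{-3/2}\diff t/(2\sqrt\pi)$ on $(0,\infty)$ satisfies $\int(1-e^{-ta^2})\diff\varpi=|a|$. Define
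\begin{align*}
  \rho_k(y;x_1,\ldots,x_k):=\int\langle\phi_y,\Pi_{x_1}\cdots\Pi_{x_k}\phi_y\rangle\diff\varpi(t).
\end{align*}
In absolute value, the integrand is at most $\frac12(\|\Pi_{x_1}\phi_y\|^2+\|\Pi_{x_k}\phi_y\|^2)$. Therefore
\begin{align}
  \label{eq:rho}
  |\rho_k|\leq\tfrac12\big(\|x_1-y\|+\|x_k-y\|\big).
\end{align}
The same bound justifies the uses of Fubini's theorem below. Expanding the product gives a closed form,
\begin{align}
  \label{eq:polygon}
  \rho_k=\sum_{n=1}^k\frac{(-1)^{n+1}}{\sqrt2}\sum_{i_1<\cdots<i_n\leq k}
  \Big(\|y-x_{i_1}\|^2+\|x_{i_1}-x_{i_2}\|^2+\cdots+\|x_{i_n}-y\|^2\Big)^{1/2}.
\end{align}
For $1\leq k<m$ let
\begin{align*}
  s_k:=\rho_k(y;x_1,\ldots,x_k)-\rho_k(x_m;x_1,\ldots,x_k)+\frac1{k+1}\sum_{j=1}^k\rho_j(x_m;x_1,\ldots,x_j).
\end{align*}
Since $\rho_1(y;x)=\|x-y\|$, $s_1$ is the energy score.

It remains to choose a combination of the $s_k$. Set
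\begin{align*}
  L=\min\{\lfloor m/2\rfloor,\lfloor\log_{100}K\rfloor\},\qquad N=\Big\lfloor\frac{m}{2L}\Big\rfloor,\qquad \eps=\frac1{NL^2},
\end{align*}
so that $\Lambda/44\leq1/\eps\leq\Lambda$. Let $T_L$ be the Chebyshev polynomial of degree $L$, and define
\begin{align*}
  G(z)=T_L(2z^N-1),\qquad
  R(z)=\frac{1-G(z)/G(1+\eps)}{1+\eps-z},\qquad
  \eps R(z)^2=:\sum_{k=1}^{2NL-1}k\,a_k\,z^{k-1}.
\end{align*}
Our score is
\begin{align}
  \label{eq:sstar}
  s^*:=s_1+\sum_{k=1}^{2NL-1}a_ks_k,\quad\text{averaged over orderings of the members.}
\end{align}
Any single ordering has the same expectation. For one ordering and one $t$, the integrand can be evaluated from the pairwise distances in $O(m^2)$ operations.

Put $r(c)=\eps R(1-c)^2$. We have $|G|\leq1$ on $[0,1]$. Also $G(1+\eps)\geq1+2L^2N\eps=3$, because $T_L$ is convex on $[1,\infty)$ and $T_L'(1)=L^2$. Hence
\begin{align}
  \label{eq:r}
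  \frac49\,\frac{\eps}{(c+\eps)^2}\leq r(c)\leq\frac{16}9\,\frac{\eps}{(c+\eps)^2},\qquad c\in[0,1].
\end{align}

\begin{lemma}[Spectral form]\label{lem:spectral}
Let $F$ be the polynomial with $F''=-r$ and $F(0)=F'(1)=0$. Then
\begin{align}
  H^*(P)&=\HE(P)+\int\big[\trace F(C_P)-F(1)\big]\diff\varpi,\label{eq:Hstar}\\
  D^*(P,Q)&=\D(P,Q)+\int D_t\diff\varpi,\qquad \D(P,Q)=\frac12\int\|C_P-C_Q\|_F^2\diff\varpi,\label{eq:Dstar}
\end{align}
where $D_t:=\trace\,[F(C_P)-F(C_Q)+F'(C_P)(C_Q-C_P)]$. Moreover $H^*\leq5\HE$, and $s^*$ satisfies (ii)--(iv).
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:spectral}]
Let
\begin{align*}
  F_k(c)=\frac{1-(1-c)^{k+1}}{k+1}=\frac c{k+1}\sum_{j=0}^k(1-c)^j,
\end{align*}
so that $F=\sum a_kF_k$. The members are independent and $\E\,\Pi_X=I-C_P$. At fixed $t$, the integrand of $s_k$ therefore has expectation
\begin{align*}
  \trace\,[F_k'(C_P)(C_Q-C_P)]+\trace F_k(C_P)-F_k(1).
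\end{align*}
This gives~\eqref{eq:Hstar} and~\eqref{eq:Dstar}, with the formula for $\D$ being the case $k=1$.

By~\eqref{eq:r}, $\int_0^1r\leq2$. So
\begin{align*}
  F(c)-cF(1)=\int_0^1\min\{c,v\}\,(1-\max\{c,v\})\,r(v)\diff v\ \in\ [0,\,2c(1-c)].
\end{align*}
Sum over the eigenvalues of $C_P$, and use $\int(1-\trace C_P^2)\diff\varpi=2\HE(P)$. This gives $\HE\leq H^*\leq5\HE$. Conditions (iii) and (iv) now follow from~\eqref{eq:polygon}.

For the amplification, note that $T_L(2v-1)$ has only positive roots, so its coefficients alternate in sign. The absolute values of the coefficients of $G$ thus sum to $T_L(3)\leq6^L/2$. We also have $(1+\eps)^{NL}\leq3\leq G(1+\eps)$. Dividing $G(1+\eps)-G(z)$ by $1+\eps-z$ term by term shows that every coefficient of $R$ is at most $6^L/2$ in absolute value. Hence $|a_k|\leq\eps36^L/4$ and $\sum|a_k|\leq36^L/2$.

Let $\bar e=\frac1m\sum\|x_i-y\|$. After averaging over orderings, \eqref{eq:rho} and the triangle inequality give $|s_k|\leq5\bar e$ and $0\leq s_1\leq\bar e$. So
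\begin{align*}
  |s^*|\leq\big(1+\tfrac52\,36^L\big)\bar e\leq100^L\bar e\leq K\bar e.\qquad\qedhere
\end{align*}
\end{proof}

All of our lower bounds on $D_t$ come from the next lemma.

\begin{lemma}[Test matrices]\label{lem:test}
We always have $D_t\geq0$. Let $M_P$ and $M_Q$ be the principal submatrices of $C_P$ and $C_Q$ on one finite set of indices, and suppose $M_P\preceq\eps I$. Then for every symmetric $W$ with $\|W\|_\op\leq1/4$,
\begin{align*}
  D_t\geq\tfrac49\Big(\trace\,[W(M_P-M_Q)]-4\eps\|W\|_F^2\Big).
\end{align*}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:test}]
Finite principal submatrices of $C_P$ and $C_Q$ converge to them in trace norm, and $F$ is a polynomial with $F(0)=0$. We may therefore treat $C_P$ and $C_Q$ as finite matrices with spectrum in $[0,1]$. If their eigenpairs are $(c_i,e_i)$ and $(c'_j,e'_j)$, then
\begin{align*}
  D_t=\sum_{i,j}\langle e_i,e_j'\rangle^2\int_{c_i}^{c_j'}(c_j'-c)\,r(c)\diff c.
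\end{align*}
This expression is increasing in $r$. Replacing $r$ by $\eps/(c+\eps)^2$ amounts to replacing $F$ by $\eps\log(c+\eps)$. Put $A=C_P+\eps I$ and $\psi(x)=x-1-\log x$. Then~\eqref{eq:r} gives
\begin{align*}
  D_t\geq\tfrac49\,\eps\trace\psi(Z)\geq0,\qquad Z:=A^{-1/2}(C_Q+\eps I)A^{-1/2}.
\end{align*}

Pad $W$ with zeros, and let $V=A^{1/2}WA^{1/2}/\eps$. The nonzero eigenvalues of $V$ are those of $(I+M_P/\eps)^{1/2}W(I+M_P/\eps)^{1/2}$. So $\|V\|_\op\leq1/2$ and $\|V\|_F\leq2\|W\|_F$. For $|v|\leq1/2$, minimizing over $x>0$ gives
\begin{align*}
  \psi(x)-v(1-x)\geq\log(1+v)-v\geq-v^2.
\end{align*}
In an eigenbasis of $V$, the convexity of $\psi$ now gives
\begin{align*}
  \trace\psi(Z)\geq\sum_i\psi(Z_{ii})\geq\trace\,[V(I-Z)]-\|V\|_F^2.
\end{align*}
Finally, $\eps\trace\,[V(I-Z)]=\trace\,[W(M_P-M_Q)]$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:weights}(b)]
By~\eqref{eq:rho}, $s^*(y,\ldots,y;y)=0$. Lemmas~\ref{lem:spectral} and~\ref{lem:test} then give (i)--(iv) and the comparisons with the energy score, which is strictly proper~\cite{GR}. It remains to bound $w_k$. Let $B^*$ denote the second variation of $H^*$.

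Write $x_1\cdots x_k=x^\alpha x^{\alpha'}$ with $|\alpha|=\lfloor k/2\rfloor$, and use the index set $\{\alpha,\alpha'\}$. For $t\leq1/d$, the matrix $M_\gamma$ is diagonal, with entries at most $d^{-\lfloor k/2\rfloor}\leq1/\Lambda\leq\eps$. Let $f$ be bounded with mean zero, and put $\zeta_t=\int fu_\alpha u_{\alpha'}\diff\gamma$. Apply lemma~\ref{lem:test} with $P=\gamma$, $Q=(1+\theta f)\gamma$, and
\begin{align*}
  W=-\frac{\theta\zeta_t}{8\eps}\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\end{align*}
Since $|\zeta_t|\leq\|f\|_\infty$, this is allowed for small $\theta$, uniformly in $t\leq1/d$. The result is $D_t\geq\theta^2\zeta_t^2/(18\eps)$. Letting $\theta\to0$,
\begin{align*}
  B_\gamma^*(f)\geq\frac1{9\eps}\int_0^{1/d}\zeta_t^2\diff\varpi.
\end{align*}
Continuity and Fatou's lemma extend this to all mean zero $f\in L^2(\gamma)$.

For $f=x_1\cdots x_k$ and $t\leq1/d$, we have $\zeta_t^2=t^k(1+2t)^{-d-2k}\geq e^{-6}t^k$. By symmetry, $w_k=B^*_\gamma(f)\gtrsim\Lambda d^{1/2-k}/k$. On the other hand, $w_1=H^*(\gamma)/d\asymp d^{-1/2}$.
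\end{proof}

\begin{proof}[Proof of corollary~\ref{cor:size}]
For $\Lambda\leq d$, this is theorem~\ref{thm:weights} with $k=2$. For $\Lambda>d$, note that the gain is $4$ at $m=2$, and grows by a factor of at most $9/4$ with each added member. So some $m'<m$ has gain in $[4d/9,d]$. Average its score over subsets of $m'$ members.
\end{proof}

\subsection{Proof of theorem~\ref{thm:expansion}}

By (iii) we may take $\lambda=1$. For part (a), we need to know that the gain does not also inflate the coefficient of $\trace(\Delta)^2$.

\begin{lemma}[Dilations]\label{lem:dilation}
If $\Lambda\leq d$ and $f=(\|x\|^2-d)/2$, then $B^*_\gamma(f)\asymp\sqrt d$.
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:dilation}]
With $Z\sim\gamma$,
\begin{align*}
  \D\big(\calN(0,(1+\theta)I),\gamma\big)=\E\|Z\|\Big(\sqrt{2+\theta}-\frac{1+\sqrt{1+\theta}}{\sqrt2}\Big)=\frac{\sqrt2}{32}\E\|Z\|\,\theta^2+O(\theta^3).
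\end{align*}
So the energy score contributes $\asymp\sqrt d$ to $B^*_\gamma(f)$. By~\eqref{eq:Hstar}, the rest is $\int b_t\diff\varpi$, where $b_t$ is minus the second derivative of $\trace F(C_{(1+\theta f)\gamma})$ at $\theta=0$.

Let $(c_\alpha,\chi_\alpha)$ be the eigenvalues and orthonormal eigenfunctions of the kernel $e^{-t\|x-y\|^2/2}$ on $L^2(\gamma)$. The $c_\alpha$ are also the eigenvalues of $C_\gamma$. In its eigenbasis, $\int f(x)\phi_x\phi_x^T\diff\gamma$ has entries $\sqrt{c_\alpha c_{\alpha'}}\int f\chi_\alpha\chi_{\alpha'}\diff\gamma$. Checking one monomial of $F$ at a time, we find
\begin{align*}
  b_t=\sum_{\alpha,\alpha'}\bar r(c_\alpha,c_{\alpha'})\,c_\alpha c_{\alpha'}\Big(\int f\chi_\alpha\chi_{\alpha'}\diff\gamma\Big)^2\geq0,
\end{align*}
where $\bar r(c,c')$ is the average of $r$ between $c$ and $c'$. By~\eqref{eq:r}, $\bar r(c,c')\leq2\eps/((c+\eps)(c'+\eps))$. For $\beta\in(0,1]$ we have $c/(c+\eps)\leq(c/\eps)^{(1+\beta)/2}$. Since $1/\eps\leq d$,
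\begin{align}
  \label{eq:bt}
  b_t\leq2d^\beta\iint f(x)f(y)\Big[\sum_\alpha c_\alpha^{(1+\beta)/2}\chi_\alpha(x)\chi_\alpha(y)\Big]^2\diff\gamma(x)\diff\gamma(y).
\end{align}

The eigenpairs are known explicitly~\cite[Section 4.3.1]{RW}. Put $\omega=\sqrt{1+4t}$ and $\xi=(\omega-1)/(\omega+1)\leq t$. For $0<z<1$, Mehler's formula for suitably scaled Hermite functions $h_n$ reads
\begin{align*}
  \sum_nz^nh_n(x)h_n(y)\propto\exp\Big\{-\frac\omega8\Big[\frac{1-z}{1+z}(x+y)^2+\frac{1+z}{1-z}(x-y)^2\Big]\Big\}.
\end{align*}
At $z=\xi$ the right side is $e^{-(x^2+y^2)/4-t(x-y)^2/2}$. Hence $c_\alpha=(1-\xi)^d\xi^{|\alpha|}$, and $\chi_\alpha$ times the square root of the Gaussian density is $\prod_ih_{\alpha_i}(x_i)$.

Now use the formula at $z=\xi^{(1+\beta)/2}$. The measure against which $f(x)f(y)$ is integrated in~\eqref{eq:bt} has total mass
\begin{align*}
  M=\sum_\alpha c_\alpha^{1+\beta}=\Big[\frac{(1-\xi)^{1+\beta}}{1-\xi^{1+\beta}}\Big]^d.
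\end{align*}
Once it is normalized, the pairs $(x_i,y_i)$ are independent centered Gaussians. Their variance and covariance are
\begin{align*}
  v=\frac{1+z^2}{\omega(1-z^2)}\in[1/\omega,1],\qquad v'=\frac{2zv}{1+z^2}\leq2\sqrt t.
\end{align*}
Since $1-v\leq2t$, this gives
\begin{align*}
  b_t\leq2d^\beta M\cdot\tfrac14\big[d^2(1-v)^2+2dv'^2\big]\leq2d^\beta M\,(d^2t^2+2dt).
\end{align*}

For $t\leq d^{-1/2}$, take $\beta=1/\log d$. Then $d^\beta=e$, $\xi^\beta\leq2/3$ and $\xi\geq t/3$, so $M\leq(1-\xi/3)^d\leq e^{-td/9}$. This range contributes $\lesssim\sqrt d$ to $\int b_t\diff\varpi$. For $t>d^{-1/2}$, take $\beta=1$, so that $M=(1+4t)^{-d/2}$. This range contributes at most a constant times
\begin{align*}
  d^3\big(1+4d^{-1/2}\big)^{-(d-4)/2}\int_0^\infty\frac{t^{1/2}}{(1+4t)^2}\diff t\lesssim1.\qquad\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:expansion}(a)]
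To first order in $L^2(\gamma)$, the density of $P$ relative to $\gamma$ is $1+f$, with $f=\mu\cdot x+\frac12(x\cdot\Delta x-\trace\Delta)$. So $\calQ=\frac12B_\gamma^*(f)$ by lemma~\ref{lem:variation}. Let $\Delta_0$ be the traceless part of $\Delta$. Rotation invariance forces
\begin{align*}
  \calQ=\frac{w_1}2\|\mu\|^2+\frac{w_2}4\|\Delta_0\|_F^2+c\,\trace(\Delta)^2.
\end{align*}
Theorem~\ref{thm:weights} gives $w_1\asymp d^{-1/2}$ and $w_2\asymp\Lambda d^{-3/2}$. Lemma~\ref{lem:dilation} gives $c\asymp d^{-3/2}$. To finish, use $\|\Delta\|_F^2=\|\Delta_0\|_F^2+\trace(\Delta)^2/d$ and $\Lambda\leq d$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:expansion}(b)]
Translate so that $\E X=0$ and $\E Y=-\mu$. Note that $\|\Delta\|_\op\leq1$ and $\|\Delta\|_F\leq\sqrt d$. Put $\eta=1/100$, take $t\leq\eta/d$, and let $g(x)=e^{-t\|x\|^2}$.

By~\eqref{eq:concentration}, both $\|X\|^2$ and $\|Y\|^2$ have standard deviation at most $4\sqrt d$. So $g(X)$ and $g(Y)$ have standard deviation at most $4\eta/\sqrt d$. Also $1-2\eta\leq\E g(Y)\leq1$. Taylor's theorem gives $|\E g(X)-e^{-t\E\|X\|^2}|\leq8t^2d$, and likewise for $Y$. Hence
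\begin{align*}
  |\E g(X)-\E g(Y)|\leq\frac\eta d\big(\sqrt d\,\|\Delta\|_F+\|\mu\|^2+1\big).
\end{align*}

We first bound the mean. Let $e$ be a unit vector with $e\cdot\mu=\|\mu\|$. Then
\begin{align*}
  e\cdot\E\{Xg(X)-Yg(Y)\}\geq\|\mu\|\,\E g(Y)-8\eta/\sqrt d\geq\tfrac12\big(\|\mu\|-d^{-1/2}\big).
\end{align*}
The vector $\sqrt t\,\E\{Xg(X)-Yg(Y)\}$ appears in both the row and the column of $C_P-C_Q$ indexed by $\alpha=0$. So $\|C_P-C_Q\|_F^2\geq\frac t4(\|\mu\|^2-2/d)$. Integrating over $t\leq\eta/d$ in~\eqref{eq:Dstar},
\begin{align}
  \label{eq:mean}
  d^{-1/2}\|\mu\|^2\lesssim D^*(P,Q)+d^{-3/2}.
\end{align}

For the covariance, put $p(x)=x\cdot\Delta x$ and $\Theta=\E\{p(X)g(X)-p(Y)g(Y)\}$. Then
\begin{align*}
  \Theta={}&\big(\|\Delta\|_F^2-\mu\cdot\Delta\mu\big)\E g(Y)+\E p(X)\,\big(\E g(X)-\E g(Y)\big)\\
  &+\Cov(p(X),g(X))-\Cov(p(Y),g(Y)).
\end{align*}
We have $|\E p(X)|\leq\sqrt d\,\|\Delta\|_F$. The standard deviations of $p(X)$ and $p(Y)$ are at most $2\|\Delta\|_F$ and $2\|\Delta\|_F+2\|\mu\|$. So
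\begin{align*}
  \Theta&\geq(1-3\eta)\|\Delta\|_F^2-(1+\eta)\|\mu\|^2-\frac{\eta}{\sqrt d}\big(17\|\Delta\|_F+8\|\mu\|\big)\\
  &\geq\tfrac12\|\Delta\|_F^2-2\|\mu\|^2-1/d.
\end{align*}
Apply lemma~\ref{lem:test} on the indices $|\alpha|=1$, where $M_P=t\,\E\{XX^Tg(X)\}\preceq tI\preceq\eps I$. With $W=t\Delta/(16\eps)$ it gives
\begin{align*}
  D_t\geq\frac{t^2}{36\eps}\Big(\Theta-\tfrac14\|\Delta\|_F^2\Big)\geq\frac{t^2}{144\eps}\Big(\|\Delta\|_F^2-8\|\mu\|^2-\frac4d\Big).
\end{align*}
Integrate over $t\leq\eta/d$, and use $1/\eps\asymp\Lambda\leq d$, to get
\begin{align*}
  \Lambda d^{-3/2}\|\Delta\|_F^2\lesssim D^*(P,Q)+d^{-1/2}\|\mu\|^2+d^{-3/2}.
\end{align*}
Together with~\eqref{eq:mean}, this is the claim.
\end{proof}

\subsection{Proof of theorem~\ref{thm:blind}}

We move from $Q$ to $\Qbar$ by heat flow on spheres, and use lemma~\ref{lem:trace} to limit the growth of the entropy.

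For skew $A$, let $\p_Ag(y)=Ay\cdot\nabla g(y)$. Let $\p_{ij}=y_i\p_j-y_j\p_i$. The Laplacian of the unit sphere is $\sum_{i<j}\p_{ij}^2$. Let $\calT_\tau$ be the semigroup it generates, acting on the angular variable. It is self-adjoint on $L^2(\Qbar)$ and commutes with each $\p_A$.

Put $p=\mathrm{d}Q/\mathrm{d}\Qbar$, $p_\tau=\calT_\tau p$ and $Q_\tau=p_\tau\Qbar$. On each sphere, $p$ is a probability density for the uniform measure. So for $\tau>0$, $p_\tau$ is bounded away from zero and infinity, and has bounded angular and time derivatives, uniformly in the radius. Let $J_\tau$ be the supremum of $\int(\p_A\log p_\tau)^2\diff Q_\tau$ over skew $A$ with $\|A\|_F=1$.

\begin{lemma}[Decay of Fisher information]\label{lem:fisher}
With $n=d-2$,
\begin{align*}
  J_\tau\leq\min\Big\{J,\ \frac{\sigma n}{e^{2n\tau}-1}\Big\}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of lemma~\ref{lem:fisher}]
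By Cauchy--Schwarz, $(\calT_\tau\p_Ap)^2/\calT_\tau p\leq\calT_\tau[(\p_Ap)^2/p]$. Integrating, and using $\p_A\log p=\p_A\log q$, gives $J_\tau\leq J$.

The unit sphere has Ricci curvature $n$. With $\nabla_S$ its gradient, the reverse local Poincar\'e inequality~\cite[Theorem 4.7.2]{BGL} states that for smooth $g$,
\begin{align*}
  \|\nabla_S\calT_\tau g\|^2\leq\frac{n}{e^{2n\tau}-1}\big[\calT_\tau(g^2)-(\calT_\tau g)^2\big].
\end{align*}
Take $g=\p_A\log p_\tau$. Integration by parts and Cauchy--Schwarz give
\begin{align*}
  \int g^2\diff Q_\tau=-\int\p_A\calT_\tau g\diff Q
  \leq\Big(\E\frac{\|AY\|^2}{\|Y\|^2}\Big)^{1/2}\Big(\frac n{e^{2n\tau}-1}\int g^2\diff Q_\tau\Big)^{1/2}.
\end{align*}
The expectation is at most $\sigma\|A\|_F^2$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:blind}]
Assume (iv). Rotating $Q_\tau$ by an angle $\theta$ in the $(i,j)$ plane changes $p_\tau$ to $p_\tau\pm\theta\p_{ij}p_\tau+\frac12\theta^2\p_{ij}^2p_\tau+O(\theta^3)$. The entropy does not change, so~\eqref{eq:taylor} gives
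\begin{align*}
  \int S(Q_\tau,y)\,\p_{ij}^2p_\tau\diff\Qbar=B_{Q_\tau}(\p_{ij}\log p_\tau).
\end{align*}
The functions $\p_{ij}\log p_\tau$ have mean zero under $Q_\tau$. Their Gram matrix is at most $2J_\tau I$, because $\|A\|_F^2=2\sum_{i<j}A_{ij}^2$. By~\eqref{eq:taylor} and lemma~\ref{lem:trace},
\begin{align*}
  \frac{\mathrm{d}}{\mathrm{d}\tau}H(Q_\tau)=\sum_{i<j}B_{Q_\tau}(\p_{ij}\log p_\tau)\leq67\Lambda\cdot2J_\tau\,H(Q_\tau).
\end{align*}
Since $\sigma n\geq(d-2)/d\geq1/2$, lemma~\ref{lem:fisher} and the substitution $v=2n\tau$ give
\begin{align*}
  \int_0^\infty2J_\tau\diff\tau\leq\sigma\int_0^\infty\min\Big\{2J,\frac1{e^v-1}\Big\}\diff v\leq\sigma\,[1+\log(1+2J)].
\end{align*}

On each sphere, $p_\tau$ tends in $L^1$ to $p$ as $\tau\to0$, and to $1$ as $\tau\to\infty$. By dominated convergence, the same limits hold in $L^1(\Qbar)$ with any polynomial weight in $\|y\|$. So $H(Q_\tau)$ tends to $H(Q)$ and to $H(\Qbar)$ respectively. Gr\"onwall's inequality now gives the stated bound with $H(\Qbar)$ on the left. Since $S(\Qbar,y)$ depends only on $\|y\|$, we have $H(\Qbar)=S(\Qbar,Q)$.

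Without (iv), apply this to the score $\E_U\,s(Ux_1,\ldots,Ux_m;Uy)$, which satisfies (i), (ii) and (iv).
\end{proof}

\section{Closed form verification}
\label{sec:check}

For the energy score, the weights can be computed exactly. By~\eqref{eq:Dstar}, with $X$ and $X'$ independent draws from $\gamma$,
\begin{align*}
  w_k&=\int\E\Big\{e^{-t\|X-X'\|^2}\prod_{i=1}^kX_iX_i'\Big\}\diff\varpi\\
  &=\int\frac{(2t)^k}{(1+4t)^{d/2+k}}\diff\varpi
  =\frac{\Gamma(k-\frac12)\,\Gamma(\frac{d+1}2)}{2^k\sqrt\pi\,\Gamma(k+\frac d2)}.
\end{align*}
Here the subscripts on $X$ and $X'$ denote coordinates. This gives $d\,w_1=\Gamma(\frac{d+1}2)/\Gamma(\frac d2)=\HE(\gamma)$, as theorem~\ref{thm:weights}(a) requires. It also gives
\begin{align*}
  \frac{w_2}{w_1}=\frac1{2(d+2)},
\end{align*}
which agrees for large $d$ with the Gaussian expansion in~\cite{Langmore}. By corollary~\ref{cor:size}, no two member score satisfying (i) and (iii) improves on this ratio by more than a constant factor.

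\end{document}
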